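# Matrix-noise unraveling of Lindblad equations and the optimal rank for rare events

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we construct an unbiased unraveling of finite-dimensional Lindblad equations in which $r$ wave functions are coupled by $r\times r$ matrix Brownian motions. For every measurement outcome of probability $p$, its relative second moment is at most $4(e^{3\tau}/p)^{2/(r+1)}$, where $\tau$ is the time-integrated strength of the non-Hermitian jump operators. Thus $O(1+\tau+\log(1/p))$ wave functions give constant relative accuracy, independently of the dimension, the Hamiltonian and the Hermitian jump operators. The density matrix need not be close to low rank. For $p\le(1+\tau)^{-8}$, this number is optimal up to a constant, in the worst case over time-dependent equations, among sample means of positive unravelings that are not tuned to the outcome. We give applications to dominant subspaces and to the error of dynamical low-rank approximation. All results concern the continuous-time dynamics.

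## 1. Introduction

The density matrix of an open quantum system with $n$ levels has $n^2$ entries, and is often too large to store even when a wave function is not. Two remedies are common. *Unraveling* writes the solution of the Lindblad equation as an average of random wave functions [1, 2]. It is unbiased but has a sampling error. *Dynamical low-rank approximation* evolves a matrix of small rank [3]. It has no sampling error, but needs a nearly low-rank solution.

The two remedies were combined by Le Bris, Rouchon and Roussel [4], and by Cao and Lu [5] in the stochastic dynamical low-rank approximation (SDLR) method. In [5, Section 5.4], the authors ask when a method that is both stochastic and low-rank is useful. They note that the deterministic method is preferable at small rank and ordinary unraveling at large rank, and they suggest the combination as a control variate.

Rare events are difficult for both remedies. Examples are logical errors in a noisy circuit and switches between metastable states. The usual variance bound asks for about $1/p$ trajectories to estimate a probability $p$, and a truncation may discard the event altogether. This leads to the following problem:

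> How many wave functions must an unraveling evolve so that any given outcome of probability at least $p$ is estimated with constant relative accuracy? Does it help to couple them?

In the literature, Cao, He and Li [6] and Tang and Cao [7] optimize the local growth of the variance of a prescribed observable. Splitting and cloning methods [8, 9] steer the simulation toward a prescribed event, and [10] lowers the cost of each trajectory in metastable systems. We are not aware of an unraveling with a comparable relative error guarantee for arbitrary outcomes.

The closest results come from randomized linear algebra. Gaussian tensor train sketches [11–14] preserve norms when their rank is proportional to the order of the tensor, whereas rank-one sketches can require exponentially many samples [15]. Such a sketch can be applied to the environment of a sequence of quantum channels. The known bounds then ask for a rank proportional to the number of time steps or noisy gates. The idea that noncommuting random variables can suppress an exponential variance also appears in estimators for the permanent [16].

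We answer the problem as follows. Write the generator as

$$
\mathcal L(\rho)=K\rho+\rho K^\dagger+\sum_k S_k\rho S_k+\sum_j L_j\rho L_j^\dagger,\qquad S_k=S_k^\dagger, \tag{1}
$$

and define

$$
\Gamma(t)=\Big\|\sum_j L_j^\dagger L_j\Big\|,\qquad \tau=\int_0^T\Gamma(t)\,\mathrm dt. \tag{2}
$$

Neither the Hamiltonian nor the Hermitian jump operators $S_k$ enter $\tau$. We replace the scalar noises of the linear stochastic Schrödinger equation by $r\times r$ matrix noises, taken Hermitian for the $S_k$. The resulting random matrix $\hat\rho_T$ has rank at most $r$ and mean $\rho_T$. Our first main result, Theorem 1, is a hypercontractive inequality for $\hat\rho_T$.

For instance, suppose that all jump operators are Hermitian and the initial state is pure. For $0\le O\le I$ with $p=\operatorname{tr}(O\rho_T)>0$, the theorem gives

$$
\mathbb E\Big[\Big(\frac{\operatorname{tr}(O\hat\rho_T)}{p}\Big)^2\Big]\le p^{-2/(r+1)}
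$$

for all times, dimensions, Hamiltonians and noise strengths. At $r=1$ this is the usual bound $1/p$. At $r\approx\log(1/p)$ it is a constant.

Our second main result, Theorems 3 and 4, is a matching lower bound for all positive rank-$r$ unravelings that are not tuned to the outcome. For $p\le(1+\tau)^{-8}$, the least total number of wave functions needed by a sample mean is of order $1+\tau+\log(1/p)$ in the worst case. With rank one it is a positive power of $1/p$. Hence coupling the wave functions can give an exponential gain.

Section 2 introduces the method, Section 3 contains its error analysis, and Section 4 proves optimality. Section 5 relates the method to dynamical low-rank approximation, and Section 6 lists open questions.

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. For a nonnegative random variable, $\|M\|_q=(\mathbb EM^q)^{1/q}$ for all real $q\ne0$. The letters $c,C$ denote positive absolute constants.

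## 2. Unraveling with matrix-valued noise

### 2.1. Problem setup and rank-$r$ unravelings

Let $\rho_0$ be a density matrix on $\mathbb C^n$, and let $\dot\rho_t=\mathcal L(\rho_t)$ on $[0,T]$, with propagator $\Phi_{t,s}$. The sums in Eq. (1) are finite. The coefficients are bounded and piecewise continuous in time, and satisfy

$$
K+K^\dagger+\sum_kS_k^2+\sum_jL_j^\dagger L_j\le0. \tag{3}
$$

Lindblad equations are the case of equality.

A **rank-$r$ unraveling** is an integrable process $\hat\rho_t$, adapted to a filtration $(\mathcal F_t)$, such that

$$
\hat\rho_t\ge0,\quad \operatorname{rank}\hat\rho_t\le r,\quad \mathbb E\hat\rho_0=\rho_0,\quad \mathbb E[\hat\rho_t\mid\mathcal F_s]=\Phi_{t,s}(\hat\rho_s)\quad(s\le t). \tag{4}
$$

For $r=1$ this covers quantum state diffusion and quantum jumps. It also covers populations of $r$ weighted trajectories with unbiased resampling. In contrast with the low-rank unraveling of [4, 5], the range of $\hat\rho_t$ is random and its mean is exact.

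### 2.2. The matrix-noise SDE

Let $Z_j$ and $Z_k'$ be independent $r\times r$ matrices of independent complex Brownian motions, with $\mathbb E|Z_{ab}(t)|^2=t/r$. Set $B_k=(Z'_k+Z_k'^\dagger)/\sqrt2$. Our method is the linear Itô equation for $\Psi_t\in\mathbb C^{n\times r}$,

$$
\mathrm d\Psi=K\Psi\,\mathrm dt+i\sum_kS_k\Psi\,\mathrm dB_k+\sum_jL_j\Psi\,\mathrm dZ_j,\qquad \hat\rho_t=\Psi_t\Psi_t^\dagger. \tag{5}
$$

We allow two initial conditions.

- *Exact start.* If $\operatorname{rank}\rho_0\le r$, take a deterministic $\Psi_0$ with $\Psi_0\Psi_0^\dagger=\rho_0$.
- *Gaussian start.* For any $\rho_0$, take $\Psi_0=\rho_0^{1/2}G$. The entries of $G$ are independent centered complex Gaussians of variance $1/r$, independent of the noise.

**Lemma 1.** *Eq. (5) defines a rank-$r$ unraveling. For Hermitian $X$, the process $\operatorname{tr}(X\hat\rho_t)$ has drift $\operatorname{tr}(\mathcal L^*(X)\hat\rho_t)$, and its quadratic variation has rate*

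$$
\frac1r\sum_k\big\|\Psi^\dagger\, i[X,S_k]\,\Psi\big\|_{HS}^2+\frac2r\sum_j\big\|\Psi^\dagger XL_j\Psi\big\|_{HS}^2 .
$$

*Proof.* We have $\mathrm dZ_j\,\mathrm dZ_j^\dagger=\mathrm dB_k^2=I\,\mathrm dt$. Itô's formula gives the stated drift and the martingale part

$$
\sum_k\operatorname{tr}\big(\Psi^\dagger i[X,S_k]\Psi\,\mathrm dB_k\big)+2\sum_j\operatorname{Re}\operatorname{tr}\big(\Psi^\dagger XL_j\Psi\,\mathrm dZ_j\big).
$$

The normalization of the noise gives the quadratic variation. Since $\Psi$ has moments of all orders, taking conditional expectations gives Eq. (4). ∎

*Remark.* Storing $\Psi$ takes $nr$ numbers. An evaluation of the increment in Eq. (5) applies each operator to $r$ vectors and uses $O(nr^2)$ further operations per jump operator.

**Example 1.**

(i) A circuit of unitary gates and Pauli channels $\rho\mapsto(1-\eta)\rho+\eta P\rho P$ with $\eta<1/2$ has $\tau=0$, whatever its depth.

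(ii) A pair $L,L^\dagger$ with equal rates generates the same dynamics as the Hermitian pair $(L+L^\dagger)/\sqrt2$, $(L-L^\dagger)/(i\sqrt2)$. For thermal noise, only the difference of the two rates therefore enters $\tau$.

(iii) Consider a linear SDE $\mathrm dX=AX\,\mathrm dt+\sum_j\Theta_jX\,\mathrm dW_j$ with bounded coefficients and $\mathbb E|X_0|^2=1$. For large enough $\omega$, the matrix $e^{-\omega t}\mathbb E[X_tX_t^\dagger]$ evolves by Eq. (1), and Eq. (3) holds. Anti-Hermitian $\Theta_j$ do not enter $\tau$.

## 3. Error analysis

Throughout this section $z>1/2$, $z\ne1$, and

$$
\theta=\frac1z,\quad f(x)=x^\theta,\quad \varsigma=\operatorname{sign}(z-1),\quad y=z^{z/(z-1)},\quad c_z=(1-\theta)(y-1).
$$

The number $y$ exceeds $1$ and increases with $z$, so $y\le4$ for $z\le2$. The function $\varsigma f$ is operator concave on $[0,\infty)$ [17, Chapter V].

### 3.1. Two matrix inequalities

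The first lemma bounds the fluctuation caused by a Hermitian jump operator by the curvature of $f$. It is the reason why these operators do not enter $\tau$.

**Lemma 2.** *Let $A>0$, let $\Delta$ be Hermitian, and let $\Psi\in\mathbb C^{n\times r}$. Let $F_1$ and $F_2$ be the first and second derivatives of $x\mapsto f(A+x\Delta)$ at $0$. Then $\varsigma F_2\le0$ and*

$$
|z-1|\,\|\Psi^\dagger F_1\Psi\|_{HS}^2\le \operatorname{tr}\big(\Psi^\dagger f(A)\Psi\big)\,\big|\operatorname{tr}(\Psi^\dagger F_2\Psi)\big|.
$$

*Proof.* In an eigenbasis of $A$, the Daleckii–Krein formulas [17, Section V.3] express the derivatives by divided differences:

$$
(F_1)_{ab}=f[\lambda_a,\lambda_b]\Delta_{ab},\qquad (F_2)_{ac}=2\sum_bf[\lambda_a,\lambda_b,\lambda_c]\Delta_{ab}\Delta_{bc}.
$$

For $0<\beta<1$ we have $x^\beta=\frac{\sin\pi\beta}{\pi}\int_0^\infty \frac{x}{x+s}s^{\beta-1}\mathrm ds$. Use this with $\beta=\theta$ if $\theta<1$. If $\theta>1$, use it with $\beta=\theta-1$ and multiply by $x$. In both cases,

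$$
f[x_1,x_2,x_3]=-\varsigma\int_0^\infty\frac{\mathrm d\nu(s)}{(x_1+s)(x_2+s)(x_3+s)},\qquad \mathrm d\nu=\frac{|\sin\pi\theta|}{\pi}s^\theta\,\mathrm ds .
$$

With $R=(A+s)^{-1}$, it follows that

$$
\int R\Delta R\Delta R\,\mathrm d\nu=-\frac\varsigma2F_2,\qquad \int A^2R^3\,\mathrm d\nu=\frac{\theta|1-\theta|}{2}f(A). \tag{6}
$$

The first identity shows that $\varsigma F_2\le0$.

The function $f[x_1,x_2]$ is homogeneous of degree $\theta-1$. Euler's identity therefore reads

$$
x_1f[x_1,x_1,x_2]+x_2f[x_1,x_2,x_2]=(\theta-1)f[x_1,x_2].
$$

In matrix form, this says that $|1-\theta|F_1=Y+Y^\dagger$ with $Y=\int AR^2\Delta R\,\mathrm d\nu$. By the Cauchy–Schwarz inequality and Eq. (6),

$$
\begin{aligned}
\|\Psi^\dagger Y\Psi\|_{HS}^2&\le\int\|\Psi^\dagger AR^{3/2}\|_{HS}^2\,\mathrm d\nu\int\|R^{1/2}\Delta R\Psi\|_{HS}^2\,\mathrm d\nu\\
&=\frac{\theta|1-\theta|}4\operatorname{tr}\big(\Psi^\dagger f(A)\Psi\big)\big|\operatorname{tr}(\Psi^\dagger F_2\Psi)\big|.
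\end{aligned}
$$

The claim follows from $|1-\theta|\,\|\Psi^\dagger F_1\Psi\|_{HS}\le2\|\Psi^\dagger Y\Psi\|_{HS}$ and $|1-\theta|/\theta=|z-1|$. ∎

For the rest of the generator, set

$$
K_0=K+\tfrac12\sum_kS_k^2,\qquad \mathcal J(X)=\sum_jL_j^\dagger XL_j,\qquad \mathcal L_0^*(X)=K_0^\dagger X+XK_0+\mathcal J(X).
$$

We write $Df(A)$ for the derivative of the matrix function $f$ at $A$.

**Lemma 3.** *For $A>0$,*

$$
\varsigma\Big(\mathcal L_0^*(f(A))-Df(A)[\mathcal L_0^*(A)]\Big)+|z-1|\,\mathcal J(f(A))\le\varsigma c_z\Gamma f(A).
$$

*Proof.* The function $\varsigma f$ is operator concave and vanishes at $0$. Jensen's operator inequality [18] then states that

$$
\varsigma\sum_jV_j^\dagger f(A_j)V_j\le\varsigma f\Big(\sum_jV_j^\dagger A_jV_j\Big)\quad\text{whenever } A_j\ge0,\ \sum_jV_j^\dagger V_j\le I .
$$

For small $h>0$, put $a=(1+h(y-1)\Gamma+h^2\|K_0\|^2)^{-1}$ and choose

$$
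V_0=\sqrt a\,(I+hK_0),\quad A_0=A,\qquad V_j=\sqrt{ahy}\,L_j,\quad A_j=A/y\quad(j\ge1).
$$

Eq. (3) gives $\sum_jV_j^\dagger V_j\le I$. We divide Jensen's inequality by $a$ and use $y^{1-\theta}=z$. The result is

$$
\varsigma\Big(f(A)+h\mathcal L_0^*(f(A))+h(z-1)\mathcal J(f(A))\Big)\le\varsigma a^{\theta-1}f\big(A+h\mathcal L_0^*(A)\big)+O(h^2).
$$

Since $a^{\theta-1}=1+hc_z\Gamma+O(h^2)$, the terms of order $h$ give the claim. ∎

### 3.2. Hypercontractivity

**Theorem 1.** *Let $\hat\rho$ be given by Eq. (5), let $O\ge0$, and suppose that $q=1+r(z-1)\neq0$. Put $\kappa=1$ for the exact start and $\kappa=z$ for the Gaussian start. If $z>1$, then*

$$
\big\|\operatorname{tr}(O\hat\rho_T)\big\|_q\le\kappa\,e^{c_z\tau}\big(\operatorname{tr}(O^z\rho_T)\big)^{1/z}. \tag{7}
$$

*If $1/2<z<1$, the reverse inequality holds.*

*Remark.* For $r=1$, $\tau=0$ and the exact start, Eq. (7) follows from Jensen's inequality for each wave function. Rank $r$ multiplies the admissible value of $q-1$ by $r$. Proving hypercontractivity by Itô calculus along a backward equation is an idea of Neveu [19].

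*Proof.* We may assume $O>0$, by replacing $O$ with $O+\epsilon I$ and letting $\epsilon\downarrow0$. Let $A_t$ solve

$$
-\dot A_t=\mathcal L^*(A_t),\qquad A_T=O^z.
$$

By Duhamel's formula, $A_t\ge E^\dagger O^zE>0$, where $E$ is the invertible propagator of $K$ from $t$ to $T$. Define

$$
u_t=\operatorname{tr}\big(f(A_t)\hat\rho_t\big),\qquad\text{so that}\quad u_T=\operatorname{tr}(O\hat\rho_T).
$$

Both $f(A_t)$ and its inverse are bounded on $[0,T]$. Hence the drift and diffusion coefficients of $u$ are bounded by a constant times $u$. It follows that $u$ stays positive and that, given $\Psi_0$, it has moments of all real orders.

We have $\mathcal L^*=\mathcal L_0^*+\sum_k\mathcal L_k^*$, where $\mathcal L_k^*(X)=S_kXS_k-\frac12(S_k^2X+XS_k^2)$ for $k\ge1$. By Lemma 1, $u$ has drift $b=\sum_{k\ge0}b_k$ and quadratic variation rate $v=\sum_{k\ge0}v_k$, where

$$
b_k=\operatorname{tr}\Big(\hat\rho\,\big(\mathcal L_k^*(f(A))-Df(A)[\mathcal L_k^*(A)]\big)\Big),
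$$

$$
v_0=\frac2r\sum_j\|\Psi^\dagger f(A)L_j\Psi\|_{HS}^2,\qquad v_k=\frac1r\|\Psi^\dagger i[f(A),S_k]\Psi\|_{HS}^2\quad(k\ge1).
$$

Consider first $k\ge1$. Differentiate the identity $f(e^{-ixS_k}Ae^{ixS_k})=e^{-ixS_k}f(A)e^{ixS_k}$ once and twice at $x=0$. In the notation of Lemma 2 with $\Delta=i[A,S_k]$, we obtain

$$
i[f(A),S_k]=F_1,\qquad \mathcal L_k^*(f(A))=Df(A)[\mathcal L_k^*(A)]+\tfrac12F_2 .
$$

Lemma 2 gives $\varsigma b_k=-|b_k|$ and $r|z-1|v_k\le2u|b_k|$. Since $r|z-1|=|q-1|$,

$$
\varsigma b_k+\frac{|q-1|}{2u}v_k\le0. \tag{8}
$$

For $k=0$, we use

$$
\|\Psi^\dagger f(A)L_j\Psi\|_{HS}\le\|f(A)^{1/2}\Psi\|_{HS}\,\|f(A)^{1/2}L_j\Psi\|_{HS}.
$$

Thus $v_0\le\frac2r\,u\operatorname{tr}\big(\hat\rho\,\mathcal J(f(A))\big)$, and Lemma 3 gives

$$
\varsigma b_0+\frac{|q-1|}{2u}v_0\le\varsigma c_z\Gamma u. \tag{9}
$$

Let $\tilde u_t=u_t\exp(-c_z\int_0^t\Gamma)$. By Itô's formula, the drift of $\varsigma\tilde u^q/q$ equals

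$$
\frac{\tilde u^q}{u}\Big(\varsigma b+\frac{|q-1|}{2u}v-\varsigma c_z\Gamma u\Big),
$$

which is nonpositive by Eqs. (8) and (9). Since $x\mapsto x^q/q$ is increasing for every $q\ne0$, we conclude that

$$
\varsigma\|u_T\|_q\le\varsigma e^{c_z\tau}\|u_0\|_q. \tag{10}
$$

It remains to estimate $u_0$. Jensen's inequality for the spectral measure of $A_0$ in the state $\rho_0$ gives

$$
\varsigma\operatorname{tr}(\rho_0f(A_0))\le\varsigma\big(\operatorname{tr}(\rho_0A_0)\big)^\theta=\varsigma\big(\operatorname{tr}(O^z\rho_T)\big)^{1/z}. \tag{11}
$$

For the exact start $u_0=\operatorname{tr}(\rho_0f(A_0))$, and the proof is complete.

For the Gaussian start, $u_0=\sum_a\mu_a\xi_a$. Here the $\mu_a$ are the eigenvalues of $\rho_0^{1/2}f(A_0)\rho_0^{1/2}$, and each $\xi_a$ is a Gamma variable with shape $r$ and mean $1$. Such a variable satisfies

$$
\mathbb E\xi^q=\frac{r+q-1}r\,\mathbb E\xi^{q-1}=z\,\mathbb E\xi^{q-1}.
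$$

Together with $\|\xi\|_{q-1}\le\|\xi\|_q$, this yields $\varsigma\|\xi\|_q\le\varsigma z$. Minkowski's inequality, which is reversed for $q<1$, now gives $\varsigma\|u_0\|_q\le\varsigma z\operatorname{tr}(\rho_0f(A_0))$. Combine this with Eqs. (10) and (11). ∎

### 3.3. Relative error bound

**Theorem 2.** *Let $\hat\rho$ be given by Eq. (5), with either start. Let $0\le O\le I$, $p=\operatorname{tr}(O\rho_T)>0$ and $M=\operatorname{tr}(O\hat\rho_T)$.*

*(i) We have*
$$
\mathbb E(M/p)^2\le(1+1/r)^2\,(e^{3\tau}/p)^{2/(r+1)}.
$$
*The factor $(1+1/r)^2$ can be omitted for the exact start.*

*(ii) For $0<\epsilon\le1$ and $\Lambda=1+3\tau+\log(1/p)$,*
$$
\mathbb P\big(|\log(M/p)|\ge\epsilon\big)\le2\exp\Big(-\frac{r\epsilon^2}{16\Lambda}\Big).
$$

*Proof.* For (i), take $z=1+1/r$. Then $q=2$, $c_z\le3/(r+1)$ and $O^z\le O$.

For the upper tail in (ii), take $z=1+x$ with $x=\epsilon/(2\Lambda)$. Theorem 1 gives

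$$
\log(\|M\|_q/p)\le\log z+(1-1/z)\big(3\tau+\log(1/p)\big)\le x\Lambda=\epsilon/2 .
$$

Since $q\ge rx$, Markov's inequality gives $\mathbb P(M\ge e^\epsilon p)\le e^{-q\epsilon/2}\le e^{-r\epsilon^2/(4\Lambda)}$.

For the lower tail, take $z=1-x$ with $x=\epsilon/(4\Lambda)$. If $rx<2$, the bound in (ii) exceeds one. Otherwise $q=1-rx\le-rx/2$. Now $O^z\ge O$, so the reverse inequality in Theorem 1 gives $\log(\|M\|_q/p)\ge-2x\Lambda=-\epsilon/2$. Markov's inequality for $M^q$ yields $\mathbb P(M\le e^{-\epsilon}p)\le e^{q\epsilon/2}\le e^{-r\epsilon^2/(16\Lambda)}$. ∎

## 4. Optimality among rank-$r$ unravelings

We now show that neither $\tau$ nor $\log(1/p)$ can be removed from the required rank. In this section, an unraveling is any process satisfying Eq. (4).

### 4.1. Three lemmas

The first lemma says that every unraveling produces a matrix product of width $r$, much as in the sequential generation of matrix product states [20].

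**Lemma 4.** *Let $\hat\rho$ be a rank-$r$ unraveling, and write $\hat\rho_t=\Psi_t\Psi_t^\dagger$ with adapted $\Psi_t\in\mathbb C^{n\times r}$. Suppose that $\Phi_{t,s}(\rho)=\sum_\alpha E_\alpha\rho E_\alpha^\dagger$. Then*

$$
\Psi_t=\sum_\alpha E_\alpha\Psi_sG_\alpha
$$

*for $\mathcal F_t$-measurable $r\times r$ matrices $G_\alpha$. Their block column $G=(G_\alpha)_\alpha$ satisfies $\mathbb E[GG^\dagger\mid\mathcal F_s]\le I$.*

*Proof.* Let $Y$ be the block row $(E_\alpha\Psi_s)_\alpha$, so that $\mathbb E[\hat\rho_t\mid\mathcal F_s]=YY^\dagger$. Since $\hat\rho_t\ge0$, its range lies in that of $Y$ almost surely. Put $G=Y^+\Psi_t$, where $Y^+$ is the pseudoinverse. Then $YG=\Psi_t$ and $\mathbb E[GG^\dagger\mid\mathcal F_s]=Y^+Y\le I$. ∎

Next, let $D=8r+4$ and

$$
\mathcal V=\{(e_a-e_b)/\sqrt2:\ 1\le a,b\le D,\ a\ne b\}\subset\mathbb R^D .
$$

A map of rank $r$ must distort the lengths of these vectors, in the following sense.

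**Lemma 5.** *Let $g_0,\dots,g_D$ be random vectors in a complex Euclidean space, with $\dim\operatorname{span}(g_1,\dots,g_D)\le r$. Let $v$ be uniform on $\mathcal V$ and independent of them, and put $g(v)=\sum_{a=1}^Dv_ag_a$. If $\mathbb E|g_0|^2\le3/4$ and $\mathbb E|g_0|^2+\mathbb E|g(v)|^2\le1$, then*

$$
\mathbb E|g_0+g(v)|\le1-c_0/r,\qquad c_0=1/20736 .
$$

The last lemma lets us replace exponentially many test directions by a short list.

**Lemma 6.** *Let $\mathcal C$ be a family of subsets of a finite probability space $(\Omega,P)$. Suppose that $\mathcal C$ induces at most $\Pi$ membership patterns on any $d$ points. Then there are $\omega_1,\dots,\omega_d\in\Omega$ such that*

$$
\frac1d\#\{i:\omega_i\in E\}\le3P(E)+\frac{4\log\Pi}d\qquad\text{for all }E\in\mathcal C .
$$

Lemmas 5 and 6 are proved in Appendix A.

### 4.2. Lower bound

**Theorem 3.** *Let $r,m\ge1$ and $d\ge2$ be integers, and consider either of the cases*

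$$
\text{(a)}\ \ \tau=0,\ \ p=4^{-m}/d;\qquad\qquad\text{(b)}\ \ \tau\le2m,\ \ p=1/d.
$$

*In each case there are a Lindblad equation with piecewise constant coefficients, a pure initial state, a time $T$, and projectors $O_1,\dots,O_d$ with $\operatorname{tr}(O_i\rho_T)=p$, such that every rank-$r$ unraveling satisfies*

$$
\frac1d\sum_{i=1}^d\mathbb P\Big(\operatorname{tr}(O_i\hat\rho_T)\ge\frac p2\Big)\le5e^{-c_0m/r}+\frac{Cmr^3\log(md)}d. \tag{12}
$$

*Remark.* The unraveling may be designed with knowledge of the equation and of the whole list $O_1,\dots,O_d$.

*Proof.* **Step 1: a recursion and a choice of labels.** We define matrices $A_\alpha(v)$ for $v\in\mathcal V$, and a unit vector $\phi$. In case (a) they are scalars: $A_0=0$, $A_a(v)=v_a$ for $1\le a\le D$, and $\phi=1$. In case (b) they act on a qubit. We take $\phi=|0\rangle$ and

$$
R_0=|0\rangle\langle0|+2^{-1/2}|1\rangle\langle1|,\qquad R_1=2^{-1/2}|0\rangle\langle1|,
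$$

$$
A_{0\beta}=\big(2^{-1/2}|0\rangle\langle0|+|1\rangle\langle1|\big)R_\beta,\qquad A_{a\beta}(v)=2^{-1/2}v_a|1\rangle\langle0|R_\beta\qquad(\beta=0,1).
$$

In both cases, direct computation shows the following.

- $\sum_\alpha A_\alpha(v)^\dagger A_\alpha(v)=I$, and each $A_\alpha$ is either constant or linear in $v$.
- The constant matrices contribute at most $\frac34I$ to this sum.
- The ranges of the linear ones lie in a common line.

Given $w\in\mathbb R$, matrices $G_{s,\alpha}\in\mathbb C^{r\times r}$ and $\mathbf v=(\mathbf v_1,\dots,\mathbf v_m)\in\mathcal V^m$, define

$$
x_0=w\,\phi\,e_1^{\mathsf T},\qquad x_s(\mathbf v)=\sum_\alpha A_\alpha(\mathbf v_s)\,x_{s-1}(\mathbf v)\,G_{s,\alpha}, \tag{13}
$$

where $e_1\in\mathbb C^r$. Let $\mathcal C$ be the family of sets $\{\mathbf v:\|x_m(\mathbf v)\|_{HS}^2\ge1/2\}$, as $w$ and the $G_{s,\alpha}$ vary.

For fixed $\mathbf v$, the quantity $\|x_m(\mathbf v)\|_{HS}^2$ is a polynomial of degree at most $2m+2$ in $V\le Cmr^3$ real parameters. By Warren's theorem [21], in the form given in [22], $d\ge V$ real polynomials of degree at most $k$ in $V$ variables have at most $(8ekd/V)^V$ sign patterns. For $d<V$ we use the trivial bound $\Pi\le2^V$. Thus $\log\Pi\le Cmr^3\log(md)$. We fix labels $\mathbf v^1,\dots,\mathbf v^d$ given by Lemma 6 for the uniform measure $P$ on $\mathcal V^m$.

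**Step 2: the equations.** Both equations have no Hamiltonian and consist of $m$ stages. Put $\gamma=\log2$.

In case (a), the space is $\mathbb C^d\otimes(\mathbb C^2)^{\otimes m}$ and the initial vector is $\psi=d^{-1/2}\sum_i|i\rangle\otimes|+\rangle^{\otimes m}$, where $|\pm\rangle=(|0\rangle\pm|1\rangle)/\sqrt2$. For stage $s$, write $\mathbf v_s^i=(e_{a_i}-e_{b_i})/\sqrt2$ and define

$$
P_a=\sum_i|i\rangle\langle i|\otimes\big(\mathbf 1_{a_i=a}|0\rangle\langle0|+\mathbf 1_{b_i=a}|1\rangle\langle1|\big),
$$

where the second factor acts on qubit $s$. These orthogonal projectors sum to $I$. The stage lasts one unit of time and has the Hermitian jump operators $\sqrt\gamma P_a$. Its Kraus operators are $2^{-1/2}I$ and $2^{-1/2}P_a$.

On label $i$, the matrix elements of these Kraus operators between $\langle-|$ and $|+\rangle$ are $0$ and $(\mathbf v_s^i)_a/2$. That is, they equal $A_\alpha(\mathbf v^i_s)/2$. Hence $O_i=|i\rangle\langle i|\otimes(|-\rangle\langle-|)^{\otimes m}$ has probability $4^{-m}/d$.

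In case (b), the space is $\mathbb C^d\otimes\mathbb C^2$ and $\psi=d^{-1/2}\sum_i|i\rangle\otimes|0\rangle$. Stage $s$ lasts two units of time. During the first, the only jump operator is $\sqrt\gamma\,I\otimes|0\rangle\langle1|$. During the second, the jump operators are

$$
L_a=\sqrt\gamma\sum_i(\mathbf v_s^i)_a\,|i\rangle\langle i|\otimes|1\rangle\langle0|,\qquad\text{with}\quad\sum_aL_a^\dagger L_a=\gamma\,I\otimes|0\rangle\langle0| .
$$

At most one jump occurs in each unit of time, so the Kraus operators of the stage are $\sum_i|i\rangle\langle i|\otimes A_\alpha(\mathbf v_s^i)$. We have $\tau=2m\log2\le2m$, and $O_i=|i\rangle\langle i|\otimes I$ has probability $1/d$.

**Step 3: the unraveling follows the recursion.** Take any rank-$r$ unraveling, and index it and its filtration by the ends of the stages. Since $\rho_0$ is pure, we may take $\Psi_0=w\psi e_1^{\mathsf T}$ with $w\ge0$ and $\mathbb Ew^2=1$. Lemma 4 provides matrices $G_{s,\alpha}$ for each stage.

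In case (b), the blocks $\sqrt d\,(\langle i|\otimes I)\Psi_s$ satisfy Eq. (13) with $\mathbf v=\mathbf v^i$. In case (a), induction shows that the qubits after the $s$-th are in the state $|+\rangle$ in every column of $\Psi_s$. So the rows

$$
2^s\sqrt d\,\big(\langle i|\otimes\langle-|^{\otimes s}\otimes\langle+|^{\otimes(m-s)}\big)\Psi_s
$$

satisfy the same recursion. In both cases,

$$
\operatorname{tr}(O_i\hat\rho_T)=p\,\|x_m(\mathbf v^i)\|_{HS}^2. \tag{14}
$$

**Step 4: decay along a random label.** Let $\mathbf v$ be uniform on $\mathcal V^m$ and independent of the unraveling. Condition on $\mathcal F_{s-1}$ and on $\mathbf v_1,\dots,\mathbf v_{s-1}$. For any set $\mathcal A$ of indices and any fixed $v\in\mathcal V$, Lemma 4 gives

$$
\mathbb E\Big\|\sum_{\alpha\in\mathcal A}A_\alpha(v)x_{s-1}G_{s,\alpha}\Big\|_{HS}^2\le\sum_{\alpha\in\mathcal A}\|A_\alpha(v)x_{s-1}\|_{HS}^2 .
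$$

If $x_{s-1}=0$, then $x_s=0$. Otherwise, split $x_s/\|x_{s-1}\|_{HS}$ into its constant part $g_0$ and its linear part $g(\mathbf v_s)$. The last inequality and the three properties in Step 1 verify the hypotheses of Lemma 5. Iterating over $s$, we obtain

$$
\mathbb E\|x_m(\mathbf v)\|_{HS}\le(1-c_0/r)^m\,\mathbb Ew\le e^{-c_0m/r}.
$$

By Markov's inequality, the random set $E=\{\mathbf v:\|x_m(\mathbf v)\|_{HS}^2\ge1/2\}$ satisfies $\mathbb E[P(E)]\le\sqrt2e^{-c_0m/r}$. Every realization of $E$ belongs to $\mathcal C$. Applying Lemma 6 to it, taking expectations and using Eq. (14) proves Eq. (12). ∎

### 4.3. The trade-off between rank and sample size

Let $N_*(r,\tau,p)$ be the least $N$ with the following property. For every finite-dimensional Lindblad equation of the form (1) whose parameter in Eq. (2) is at most $\tau$, and every $\rho_0$, there is a rank-$r$ unraveling such that, for each $0\le O\le I$ with $\operatorname{tr}(O\rho_T)\ge p$, the mean of $N$ independent copies of $\operatorname{tr}(O\hat\rho_T)$ has relative error at most $1/2$ with probability at least $3/4$.

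**Theorem 4.** *Let $\tau\ge0$, $0<p\le(1+\tau)^{-8}$ and $\ell=\log(1/p)$. For every $r\ge1$,*

$$
c\min\big\{e^{c(\tau+\ell)/r},\,p^{-1/4}\big\}\le N_*(r,\tau,p)\le C\min\big\{e^{6(\tau+\ell)/r},\,p^{-1}\big\}.
$$

*Consequently, the least total number of wave functions satisfies*

$$
c\,(1+\tau+\ell)\le\min_{r\ge1}\;rN_*(r,\tau,p)\le C\,(1+\tau+\ell).
$$

*Proof.* By Chebyshev's inequality, it suffices that $N$ be at least $16$ times the relative second moment. For Eq. (5), this moment is at most $4e^{6(\tau+\ell)/r}$ by Theorem 2. For norm-preserving quantum state diffusion [1] it is at most $1/p$, because the samples lie in $[0,1]$. This proves the upper bound.

The lower bound is trivial, for small $c$, if $\ell<6$ or $r>\tau+\ell$. Otherwise we apply Theorem 3 as follows.

- If $\tau\le\ell$, use case (a) with $m=\lfloor\ell/3\rfloor$ and $d=\lfloor p^{-1/2}\rfloor$. Since $r\le2\ell$, the last term of Eq. (12) is at most $C\ell^5p^{1/2}$.
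- If $\tau>\ell$, use case (b) with $m=\lfloor\tau/2\rfloor$ and $d=\lfloor1/p\rfloor$. Since $r\le2\tau$ and $\tau^4\le p^{-1/2}$, that term is at most $C\ell p^{1/2}$.

In both cases $m\ge(\tau+\ell)/12$, and the outcomes have probability at least $p$. So for each unraveling there is an $i$ for which a sample reaches half of the true value with probability at most $5e^{-c(\tau+\ell)/r}+Cp^{1/4}$. An accurate mean requires at least one such sample. A union bound over the $N$ copies gives the lower bound.

For the last statement, take $r=\lceil1+\tau+\ell\rceil$ in the upper bound. In the lower bound, use $rN_*\ge1$, $re^{c(\tau+\ell)/r}\ge c(\tau+\ell)$ and $p^{-1/4}\ge(1+\tau)e^{\ell/8}$. ∎

## 5. Connections to dynamical low-rank approximation

### 5.1. Recovering the dominant subspace

The SDLR method seeks a subspace that carries most of the solution at every time. The range of $\Psi_T$ is nearly as good as the best $k$-dimensional subspace at time $T$, even if the solution had high rank at earlier times.

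**Theorem 5.** *Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\rho_T$, with $\lambda_k>0$. Let the columns of $U$ be the first $k$ orthonormal eigenvectors, and put $\sigma=U^\dagger\rho_TU$. Let $0<\epsilon,\eta\le1/2$, and suppose that the rank in Eq. (5) satisfies*

$$
r\ge256\,\epsilon^{-2}\big(1+3\tau+\log(1/\lambda_k)\big)\big(5k+\log(2/\eta)\big).
$$

*Let $\hat Q$ be the projector onto the orthogonal complement of $\operatorname{Ran}\Psi_T$. With probability at least $1-2\eta$,*

$$
(1-\epsilon)\sigma\le U^\dagger\hat\rho_TU\le(1+\epsilon)\sigma,\qquad \operatorname{tr}(\hat Q\rho_T)\le\Big(1+\frac2\eta\Big)\sum_{j>k}\lambda_j .
$$

*Proof.* Put $W=\sigma^{-1/2}U^\dagger\Psi_T$. For a unit vector $x\in\mathbb C^k$, consider the observable $O=\lambda_kU\sigma^{-1/2}xx^\dagger\sigma^{-1/2}U^\dagger\le I$. In the notation of Theorem 2, it has $p=\lambda_k$ and $M/p=x^\dagger WW^\dagger x$.

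Apply Theorem 2(ii), with $\epsilon/4$ in place of $\epsilon$, to a $\frac14$-net of the unit sphere with at most $81^k$ points. With probability at least $1-\eta$, we have $|x^\dagger(WW^\dagger-I)x|\le\epsilon/2$ on the net. This implies $\|WW^\dagger-I\|\le\epsilon$, which is the first claim.

The second claim follows by the range finder argument of [23]. Write $\Psi_T=U\sigma^{1/2}W+\Psi_\perp$. On the event above, $WW^+=I$ and $\|W^+\|^2\le2$. Since $\hat Q\Psi_T=0$, we have $\hat QU\sigma^{1/2}=-\hat Q\Psi_\perp W^+$. Therefore

$$
\operatorname{tr}(\hat Q\rho_T)\le2\|\Psi_\perp\|_{HS}^2+\sum_{j>k}\lambda_j .
$$

Finally, $\mathbb E\|\Psi_\perp\|_{HS}^2=\sum_{j>k}\lambda_j$, and we apply Markov's inequality. ∎

### 5.2. A control variate with a guarantee

For a Lindblad equation, the second moment of the SDLR solution is a matrix $\rho_{LR}=U\sigma U^\dagger$ with $U^\dagger U=I$ and $\sigma>0$. By [5, Theorems 4 and 5], it satisfies

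$$
\dot\rho_{LR}=\mathcal L(\rho_{LR})-Q\mathcal L(\rho_{LR})Q,\qquad Q=I-UU^\dagger. \tag{15}
$$

No trace constraint is imposed there. This makes the error positive semidefinite, so that Theorem 2 applies to the error itself.

**Theorem 6.** *For a Lindblad equation, suppose that Eq. (15) has a solution on $[0,T]$ with $\rho_{LR}(0)\le\rho_0$. Then $R_t=\rho_t-\rho_{LR}(t)\ge0$. Suppose also that $\delta=1-\operatorname{tr}\rho_{LR}(T)>0$. Then one solution of Eq. (5) in dimension $n+1$ gives an unbiased estimator $\hat R\ge0$ of $R_T$, of rank at most $r$. For $0\le O\le I$ with $b=\operatorname{tr}(OR_T)>0$, and $0<\epsilon\le1$,*

$$
\mathbb P\Big(\Big|\log\frac{\operatorname{tr}(O\hat R)}b\Big|\ge\epsilon\Big)\le2\exp\Big(-\frac{r\epsilon^2}{16\,(4+3\tau+\log(\delta/b))}\Big).
$$

*Proof.* Let $h_a$ run over the columns of the matrices $QS_kU\sigma^{1/2}$ and $QL_jU\sigma^{1/2}$. Since $Q\rho_{LR}=0$, Eq. (15) gives

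$$
\dot R=\mathcal L(R)+\sum_ah_ah_a^\dagger .
$$

Hence $R_t\ge0$, and $\operatorname{tr}R_t=1-\operatorname{tr}\rho_{LR}(t)$ increases to $\delta$. Put $w_t=2\delta-\operatorname{tr}R_t\in[\delta,2\delta]$, so that $\dot w=-\sum_a|h_a|^2$.

Add one basis vector $e_*$, extend all operators by zero, and add the jump operators $w^{-1/2}h_ae_*^\dagger$. The density matrix $(R_t\oplus w_t)/(2\delta)$ solves the enlarged Lindblad equation. The parameter in Eq. (2) increases by at most $\int_0^T(-\dot w/w)\,\mathrm dt\le\log2$.

Apply Eq. (5) to this equation with the Gaussian start, and let $\hat R$ be $2\delta$ times the upper $n\times n$ block of the result. Theorem 2(ii) applies with $p=b/(2\delta)$, and $1+4\log2<4$. ∎

Thus $\rho_{LR}(T)+\hat R$ is an unbiased estimator of $\rho_T$. Outside the event in Theorem 6, its error on $O$ is at most $e^\epsilon-1$ times the error of the SDLR method on $O$.

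## 6. Conclusions and outlook

We have shown that matrix-valued noise gives an unraveling with constant relative accuracy at rank $O(1+\tau+\log(1/p))$. When all jump operators are Hermitian, this rank depends only on the probability of the outcome. For $p\le(1+\tau)^{-8}$, no sample mean of positive, outcome-independent unravelings uses fewer wave functions in the worst case, up to a constant.

Several questions remain. We have not analyzed time discretization or tested the method numerically, and an integrator that satisfies Theorem 1 at finite step size would be useful. The bounds do not involve $n$, which suggests an extension to unbounded generators. Our lower bounds use time-dependent, nonlocal jump operators, so a smaller rank may suffice for autonomous local models. Finally, it is open whether a similar construction exists for nonlinear SDEs.

## Appendix A. Additional proofs

### A.1. Proof of Lemma 5

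Put $\alpha=|g_0|^2$ and $\varphi_{ab}=|g_a-g_b|^2/2$. Let $F=\alpha+\varphi_{ab}$, where $v=(e_a-e_b)/\sqrt2$. The vectors $v$ and $-v$ have the same law, and $\mathbb EF\le1$. Hence

$$
\mathbb E|g_0+g(v)|\le\mathbb E\sqrt F\le1-\tfrac12\mathbb E(\sqrt F-1)^2 .
$$

Let $\beta=\max\{1-\alpha,0\}$, so that $\mathbb E\beta^2\ge1/16$. It suffices to show, for fixed vectors $g_0,\dots,g_D$, that

$$
\mathbb E_v(\sqrt F-1)^2\ge\frac{\beta^2}{648\,r}. \tag{16}
$$

We may assume $\alpha<1$. Suppose first that each set $\{b:\varphi_{ab}\le4\}$ has fewer than $D/2$ elements. Then $F>4$ with probability at least $1/2$, and Eq. (16) holds.

Otherwise, let $J$ be such a set with $|J|\ge D/2$. On $J\times J$ the triangle inequality gives $\varphi_{ab}\le16$. Therefore

$$
(\sqrt F-1)^2=\frac{(F-1)^2}{(\sqrt F+1)^2}\ge\frac{(\varphi_{ab}-\beta)^2}{27}.
$$

Translate the vectors $g_a$, $a\in J$, so that their mean is zero. This does not change $\varphi_{ab}$. Let $\mu$ be the mean of $|g_a|^2$ over $J$. Then

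$$
\varphi_{ab}-\beta=(\mu-\beta)+\frac{|g_a|^2-\mu}2+\frac{|g_b|^2-\mu}2-\operatorname{Re}\langle g_a,g_b\rangle,
$$

and the four terms are orthogonal for the uniform measure on $J\times J$.

The mean square of the last term is $\operatorname{tr}\Sigma^2$, where $\Sigma$ is the real covariance matrix of the $g_a$. This matrix has trace $\mu$ and rank at most $2r$, so $\operatorname{tr}\Sigma^2\ge\mu^2/(2r)$, as in the Welch bound [24]. Thus

$$
\frac1{|J|^2}\sum_{a,b\in J}(\varphi_{ab}-\beta)^2\ge(\mu-\beta)^2+\frac{\mu^2}{2r}\ge\frac{\beta^2}{2r+1}.
$$

The diagonal terms contribute $\beta^2/|J|\le\beta^2/(2(2r+1))$. Removing them and using $|J|^2\ge D^2/4$, we obtain

$$
\mathbb E_v(\sqrt F-1)^2\ge\frac{\beta^2}{216\,(2r+1)},
$$

which implies Eq. (16). ∎

### A.2. Proof of Lemma 6

We use the classical symmetrization argument. Draw $\omega_i,\omega_i'$ independently from $P$, and let $\varepsilon_i$ be independent random signs. Write $\chi_i=\mathbf 1_E(\omega_i)$ and $\chi_i'=\mathbf 1_E(\omega_i')$. Since $\chi_i-3\chi_i'=2(\chi_i-\chi_i')-(\chi_i+\chi_i')$, exchanging $\omega_i$ and $\omega_i'$ at random gives

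$$
\mathbb E\max_{E\in\mathcal C}\sum_i\big(\chi_i-3P(E)\big)\le\mathbb E\max_{E\in\mathcal C}\sum_i(\chi_i-3\chi_i')\le2\,\mathbb E\max_{E\in\mathcal C}\sum_i(2\varepsilon_i-1)\chi_i .
$$

We have $\mathbb Ee^{(2\varepsilon_i-1)/2}=(e^{1/2}+e^{-3/2})/2<1$. For fixed $\omega_i$, the last maximum ranges over at most $\Pi$ patterns, so the exponential of half of it has expectation at most $\Pi$. By Jensen's inequality, the right-hand side is at most $4\log\Pi$. Some realization of $\omega_1,\dots,\omega_d$ therefore has the required property. ∎
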